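# Spatial localization for nonlinear stochastic lattice models with rough drifts and nondegenerate noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance localization rests on the weak dependence between distant components of a large stochastic model. For $N$ diffusions on a ring with nearest neighbor and mean field interactions, Chen, Majda and Tong bounded the covariance at distance $d$ by $C(e^{-\beta d}+1/N)$, using global bounds on the derivatives of the drift and of the test function. This article shows that no regularity is needed when the additive noise is nondegenerate. The drift is only assumed to be measurable, with local interactions of range $r$ that grow at most quadratically and obey an energy inequality, and a mean field interaction of linear growth. For independent sub-Gaussian initial data and any fixed time horizon, measurable path functionals of polynomial growth have covariance at most $C((1+d)^{-\gamma d}+1/N)$ for every $0<\gamma<1/(2r)$. The coupling can be arbitrarily strong. Within this class, neither the threshold $1/(2r)$ nor the order $1/N$ can be improved, and the bound fails without noise. The analysis rests on a comparison principle for mutual information. It applies to excitable media with discontinuous thresholds and to the stochastic Lorenz 96 model.

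## 1 Introduction

Stochastic models of excitable media and geophysical flows have many components, and only a few simulations can be afforded. Their statistics can still be estimated if distant components are nearly uncorrelated. Spatial averages can then replace ensemble averages, and a banded sample covariance is accurate with few samples [2]. It is therefore useful to know which models have this structure.

Chen, Majda and Tong [3, Theorem 2.1] gave an answer for a ring of $N$ diffusions with nearest neighbor and mean field interactions. For every $\beta>0$, they proved
$$
\operatorname{cov}(g(x_i(t)),g(x_j(t)))\le C_{\beta,t}\|\nabla g\|_\infty^2\big(e^{-\beta \mathbf d(i,j)}+1/N\big).\tag{1.1}
$$
Their argument differentiates the flow, so it needs globally Lipschitz interactions and test functions. This excludes threshold couplings and the indicator of a spike. It also excludes the Lorenz 96 model, whose advection term has an unbounded Jacobian.

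Other work covers parts of the problem. Lacker, Ramanan and Wu [9, Section 5] prove correlation decay on sparse graphs for Lipschitz coefficients. Bounded local drifts without regularity have been treated by cluster expansions, for weak coupling [5] or short times [16]. Spatial decay of the Kalman covariance is known for weakly coupled linear models [4]. For mean field systems, the entropy hierarchy of Lacker [8] gives sharp rates and allows bounded measurable interactions. Lacker, Yeung and Zhou [10] extend it to general interaction matrices. These last two works measure the distance to a product law, which is not small when neighbors are strongly coupled.

This paper removes all the derivative assumptions behind (1.1) when the noise is nondegenerate. It allows unbounded measurable local and mean field interactions together, of any strength and over any finite horizon. It also finds the best decay exponent for this class of models.

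There are three steps. The first bounds the mutual information between two groups of sites when the interactions are bounded. Its combination of Girsanov's formula, Pinsker's inequality and the chain rule comes from [8, 10], and is related to information contraction on networks [15]. Here the hierarchy is closed for the mutual informations of the system itself, with no reference process. The second step reaches unbounded local interactions by inclusion–exclusion over the places where the drift is truncated. The third adds the mean field interaction by expanding its Girsanov density around the locally interacting system.

Section 2 gives the main results and two applications. Section 3 states the estimates behind them. Section 4 discusses examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem setup and main results

Let the sites form the ring $\mathbb Z/N\mathbb Z$, with cyclic distance $\mathbf d(i,j)$. Fix $t>0$. For $s\le t$, the blocks $x_i(s)\in\mathbb R^q$ follow
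$$
dx_i=f_i(s,x)\,ds+\frac1N\sum_{j=1}^N h_{ij}(s,x_j)\,ds+\Sigma\,dw_i,\tag{2.1}
$$
where the $w_i$ are independent standard Wiener processes. We write $x_A=(x_i)_{i\in A}$. All coefficients are Borel, and the following conditions hold with a constant $K\ge1$ and an integer $r\ge1$.

**(A1)** $\Sigma$ is invertible, with $\|\Sigma\|,\|\Sigma^{-1}\|\le K$. The $x_i(0)$ are independent of each other and of the noise, and $\mathbb E\exp(|x_i(0)|^2/K)\le K$.

**(A2)** The local drift has the form $f_i(s,x)=a_i(s,x_i)+\sum_{k=1}^N b^k_i(s,x)$. Each $a_i$ is locally bounded, and $\langle x_i,a_i\rangle\le K(1+|x_i|^2)$. For each $k$ there are sets $T_k\subset\Lambda_k$ containing $k$, with $\mathbf d(i,j)\le r$ for all $i\in T_k$ and $j\in\Lambda_k$. The field $b^k=(b^k_i)_i$ depends only on $(s,x_{\Lambda_k})$, has $b_i^k=0$ for $i\notin T_k$, and satisfies
$$
|b^k|\le K(1+|x_{\Lambda_k}|^2),\qquad \langle x,b^k\rangle\le K(1+|x_{\Lambda_k}|^2).\tag{2.2}
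$$

**(A3)** $|h_{ij}(s,x_j)|\le K(1+|x_j|)$.

Condition (2.2) admits all interactions of linear growth, as well as quadratic ones that conserve $|x|^2$. Put
$$
\rho_\gamma(d)=(1+d)^{-\gamma d},\qquad \|x_i\|_*=\sup_{s\le t}|x_i(s)|.
$$

**Theorem 2.1.** *Assume (A1)–(A3). Let $0<\gamma<1/(2r)$ and $p\ge0$. There is a constant $C$, depending only on $\gamma,p,t,K,r,q$, with the following property. If $g,g'$ are Borel functions on $C([0,t];\mathbb R^q)$ bounded in absolute value by $(1+\|\cdot\|_*)^p$, then for all $N,i,j$,*
$$
|\operatorname{cov}(g(x_i),g'(x_j))|\le C\Big(\rho_\gamma(\mathbf d(i,j))+\frac1N\Big).\tag{2.3}
$$
*If $h\equiv0$, the term $1/N$ can be dropped.*

For invertible $\Sigma$ and continuous coefficients, this contains (1.1). Indeed, given a drift $f(s,x_{i-1},x_i,x_{i+1})$ as in [3], take $r=1$, $a_i=f(s,0,x_i,0)$, $T_k=\{k\}$ and $b^k_k=f_k-a_k$. The derivative bounds of [3] imply (A2) and (A3). Now apply (2.3) to $(g-g(0))/\|\nabla g\|_\infty$, and note that $\rho_\gamma(d)\le C_\beta e^{-\beta d}$ for every $\beta$.

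The range of $\gamma$ is optimal up to its endpoint.

**Theorem 2.2.** *Fix $t>0$ and $r\ge1$. There is $c>0$ such that the following holds for all large $n$ and all $N\ge2rn$. Some system satisfying (A1)–(A3) with $q=1$, $K=4$, $h\equiv0$ and a smooth autonomous drift, and some smooth $g$ with $|g|\le1$, satisfy*
$$
\operatorname{cov}(g(x_0(t)),g(x_{rn}(t)))\ge\Big(\frac{c}{n\log n}\Big)^{n/2}.
$$
*Hence (2.3) is false for every $\gamma>1/(2r)$.*

When $h\equiv0$ and the derivative bounds of [3] do hold, optimizing $\beta$ in [3, Theorem 3.3] gives the faster decay $C^dd^{-d}$. Thus, for $r=1$, giving up regularity changes the exponent from $1$ to exactly $1/2$.

### 2.1 Spatial averages of rough observables

Since $\rho_\gamma$ is summable, (2.3) gives
$$
\operatorname{var}\Big(\frac1N\sum_{i=1}^N g(x_i)\Big)\le\frac CN.
$$
In a spatially homogeneous model, one run therefore estimates $\mathbb Eg(x_1)$ with mean square error $O(1/N)$. The observable may be the indicator of a threshold crossing, or the time spent in an excited state.

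### 2.2 Banded covariances in data assimilation

Let $h\equiv0$. Let $\mathbf C$ be the covariance matrix of $x(t)$, and let $\mathbf C^L$ keep its blocks with $\mathbf d(i,j)\le L$, where $L\ge1$. Bounding the operator norm by the largest row sum gives $\|\mathbf C-\mathbf C^L\|\le C\rho_\gamma(L)$.

The sampling error can be handled as in [2], because Lemma 3.2 below shows that the blocks are sub-Gaussian uniformly in $N$. Let $\widehat{\mathbf C}$ be the sample covariance of $M\ge 2+\log(N/\delta)$ independent runs, with $0<\delta<1/2$. Bernstein's inequality for each entry and a union bound give, with probability at least $1-\delta$,
$$
\|\widehat{\mathbf C}^L-\mathbf C\|\le C\Big(L\sqrt{\log(N/\delta)/M}+\rho_\gamma(L)\Big).
$$

### 2.3 Preliminaries

Constants $c,C>0$ may change from line to line. They depend on $t,K,r,q$ and on the exponents under discussion, but never on $N$ or the sites. An *arc* is a set of consecutive sites, and $\|\cdot\|_k$ is the $L^k$ norm.

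We write $H$ for relative entropy and $\|\mu-\mu'\|_{TV}=\int|d\mu-d\mu'|$. Pinsker's inequality and the Hellinger bound give
$$
\|\mu-\mu'\|_{TV}^2\le2H(\mu|\mu'),\qquad |\mu(\psi)-\mu'(\psi)|^2\le2\big(\mu(|\psi|^2)+\mu'(|\psi|^2)\big)H(\mu|\mu').\tag{2.4}
$$

We use two standard forms of Girsanov's theorem [12, Chapter 7]. First, suppose $dy=u\,ds+dw$, where $u$ is progressively measurable in the filtration of $y$ and $\int_0^t|u|^2ds<\infty$ almost surely. Then the law of $y$ is absolutely continuous with respect to Wiener measure with the same initial law. Its density, evaluated at $y$, is almost surely
$$
\exp\Big(\int_0^tu\cdot dy-\frac12\int_0^t|u|^2ds\Big).\tag{2.5}
$$
Second, suppose $B$ is Borel and locally bounded, with $\langle x,B(s,x)\rangle\le C(1+|x|^2)$. Then $dx=B\,ds+\Sigma\,dw$ has a weak solution, unique in law. The law of $y=\Sigma^{-1}x$ is equivalent to Wiener measure, with density (2.5). In particular, (2.1) is well posed.

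## 3 Analysis of spatial dependence

This section states the estimates that lead to Theorem 2.1. They are proved in Appendix A.

### 3.1 Propagation of information

Let $V$ be a finite set. Consider a weak solution on $[0,t]$ of
$$
dy_v=u_v(s,y_v)\,ds+\sum_{\emptyset\ne e\subset V}u_{v,e}(s,y_v,y_e)\,ds+dw_v,\qquad v\in V,\tag{3.1}
$$
with independent initial blocks of arbitrary finite dimensions. The coefficients are Borel, each $u_v$ is locally bounded, and $|u_{v,e}|\le\alpha_{v,e}$. Set $G_{vj}=\sum_{e\ni j}\alpha_{v,e}$. Let $I_s(A;B)$ be the mutual information between the paths of $y_A$ and $y_B$ on $[0,s]$.

**Theorem 3.1.** *Let $\Gamma$ be a symmetric matrix with positive entries and $\Gamma_{vv}\ge1$. Suppose the row sums of $G$ are at most $\kappa$, and $G\Gamma\le\kappa\Gamma$ entrywise. Then for disjoint nonempty $A,B\subset V$,*
$$
I_t(A;B)^{1/2}\le e^{6\kappa^2t}\sum_{a\in A,\,b\in B}\Gamma_{ab}.
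$$

The bound involves neither the on-site drifts nor the block dimensions. This will allow a whole arc to be treated as one block.

The theorem also covers bounded interactions on any graph with $N$ vertices and degrees at most $D\ge1$. If $G_{vj}\le K\mathbf 1_{v\sim j}+K/N$ and $e^\beta\ge2D$, one can take $\Gamma_{ij}=e^{-\beta\mathbf d(i,j)}+1/N$ and $\kappa=K(De^\beta+3)$. By Pinsker's inequality, the rate in (1.1) then holds in total variation on path space.

### 3.2 Unbounded local interactions

Large amplitudes make the coupling strong. The next lemma shows that they affect few sites. It uses a local energy, a classical tool for infinite lattice dynamics [11].

**Lemma 3.2.** *Assume (A1), (A2) and $h\equiv0$. There are $c,C$ such that, for every arc $J$ of $n\ge1$ sites, all $u\ge Cn$ and all $R>0$,*
$$
\mathbb P\Big(\sup_{s\le t}|x_J(s)|^2\ge u\Big)\le e^{-cu},\qquad
\mathbb P\big(R\cdot\#\{j\in J:\|x_j\|_*>R\}\ge u\big)\le2e^{-cu}.
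$$
*In particular, $\|x_j\|_*$ is sub-Gaussian uniformly in $j$ and $N$.*

Conditioning on the location of the large amplitudes would destroy the structure (3.1). We instead write the law as a signed sum of laws whose drifts are truncated at deterministic places. This gives the following result.

**Theorem 3.3.** *Assume (A1), (A2) and $h\equiv0$. Let $P^A$ denote the path law of $x_A$. If $A$ is an arc and $\mathbf d(A,B)\ge d\ge1$, then for every $0<\gamma<1/(2r)$,*
$$
\|P^{A\cup B}-P^A\otimes P^B\|_{TV}\le C\rho_\gamma(d).
$$

### 3.3 Mean field interaction

Assume (A1)–(A3), and let $P$ be the law of (2.1). Let $Q^m$ be the law obtained when the mean field term at site $i$ is replaced by a deterministic force $m_i(s)$.

**Lemma 3.4.** *There is a Borel $m$ with $|m_i(s)|\le C$ and $m_i(s)=N^{-1}\sum_j\mathbb E_{Q^m}h_{ij}(s,x_j(s))$.*

Fix this $m$ and write $Q=Q^m$. Lemma 3.2 and Theorem 3.3 apply to $Q$, since $m_i$ can be absorbed into $a_i$. Define
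$$
\zeta_{ij}(s)=\Sigma^{-1}\big(h_{ij}(s,x_j(s))-\mathbb E_Qh_{ij}(s,x_j(s))\big),\qquad \xi_i=\frac1N\sum_j\zeta_{ij}.
$$
With $w$ denoting the driving noise under $Q$, we have $dP/dQ=Z=e^F$, where
$$
F=\sum_i\int_0^t\xi_i\cdot dw_i-\frac12\sum_i\int_0^t|\xi_i|^2ds.\tag{3.2}
$$
After a negligible cutoff, this density has a bounded moment of order greater than one.

**Lemma 3.5.** *There is $\lambda_*\in(1,2]$, independent of $N$, such that for every $\nu\ge1$ the function $\varphi(z)=(e^{-z}+N^{-\nu})^{-1}$ satisfies*
$$
\mathbb E_Q\varphi(F)^{\lambda_*}\le C_\nu,\qquad \mathbb E_Q(Z-\varphi(F))\le C_\nu N^{-\nu(\lambda_*-1)}.
$$

The exponent $F$ is a quadratic statistic of the paths. This viewpoint is classical when the reference law is a product measure; see [1]. Here Theorem 3.3 takes the place of independence, and Theorem 2.1 follows from a second order expansion of $\varphi(F)$.

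## 4 Examples

### 4.1 A linear model

Let $dx_i=\bar x\,ds+dw_i$ and $x(0)=0$, where a bar denotes the average over sites. Then $x_i=\bar x+w_i-\bar w$, and $\bar x$ is independent of the differences $w_i-\bar w$. For $i\ne j$,
$$
\operatorname{cov}(x_i(t),x_j(t))=\frac{e^{2t}-1-2t}{2N}.
$$
So the order $1/N$ in (2.3) is attained, as in the linear example of [3].

### 4.2 Excitable media with thresholds

Consider
$$
\begin{aligned}
du_i&=\Big(\Theta(u_i)-v_i+d_u(u_{i+1}-2u_i+u_{i-1})+J_1\sum_{\pm}\mathbf 1_{u_{i\pm1}>\theta}+\frac{J_2}N\sum_j\mathbf 1_{u_j>\theta}\Big)ds+\delta_1dw_i^u,\\
dv_i&=\epsilon(u_i+a)\,ds+\delta_2dw_i^v,
\end{aligned}
$$
with $\delta_1,\delta_2>0$ and initial data as in (A1). The reaction may be the FitzHugh–Nagumo cubic $\Theta(u)=u-u^3/3$, or McKean's discontinuous $\Theta(u)=-u+\mathbf 1_{u>\theta}$ [14]. Conditions (A2) and (A3) hold with $r=1$, so (2.3) holds for all $0<\gamma<1/2$.

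### 4.3 The Lorenz 96 model

The drift of this model [13] is $f_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+F_0$. Take $a_i=F_0-x_i$, $T_k=\{k,k+1\}$, $\Lambda_k=\{k-1,k,k+1\}$ and
$$
b^k_k=x_{k-1}x_{k+1},\qquad b^k_{k+1}=-x_{k-1}x_k.
$$
Then $\langle x,b^k\rangle=0$, so (A2) holds with $r=2$. Under (A1), Theorem 2.1 and Section 2.2 apply for every forcing $F_0$ and every $0<\gamma<1/4$. We do not claim that this exponent is optimal for this particular model.

### 4.4 A model without noise

Let $q=1$, $\Sigma=0$, $h\equiv0$, $f_1=0$ and $f_i=\operatorname{sign}(x_{i-1})$ for $2\le i\le N$. Let $x_1(0)$ be standard Gaussian, and start the other sites at zero. Then $x_i(t)=t\operatorname{sign}x_1(0)$ for all $i\ge2$. Any two of these components have covariance $t^2$, so the noise assumption cannot simply be removed.

## 5 Conclusions

With nondegenerate additive noise and independent sub-Gaussian initial data, growth and energy bounds on the drift are enough for spatial localization over any finite horizon. Local interactions contribute a factorially decaying covariance, with optimal threshold exponent $1/(2r)$. The mean field interaction contributes $O(1/N)$. The constants depend on the horizon. The results of [3] for degenerate noise, and for long times under a contraction condition, are not covered here.

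## Appendix A Proofs

### A.1 The information hierarchy

*Proof of Theorem 3.1.* Let $\mathcal F^A_s$ be the augmented filtration of $y_A$. For $v\in A$ put
$$
u^A_v=u_v(s,y_v)+\sum_e\mathbb E[u_{v,e}\mid\mathcal F^A_s],
$$
using optional versions of the conditional expectations. The process $w^A=y_A-y_A(0)-\int u^Ads$ is an $\mathcal F^A$-martingale with the quadratic variation of $w_A$. It is therefore a Wiener process, and (2.5) gives the density $D^A_s$ of the path of $y_A$. Since the initial blocks are independent,
$$
I_s(A;B)=\mathbb E\log\frac{D_s^{A\cup B}}{D_s^AD_s^B}.
$$
Let $\delta_v=u_v^{A\cup B}-u_v^A$ for $v\in A$, and $\delta_v=u_v^{A\cup B}-u_v^B$ for $v\in B$. These processes are bounded, because the on-site drifts cancel. The logarithm above equals $\int_0^s\delta\cdot dw^{A\cup B}+\frac12\int_0^s|\delta|^2$. Hence
$$
I_s(A;B)=\frac12\int_0^s\sum_{v\in A\cup B}\|\delta_v(s')\|_2^2\,ds'.\tag{A.1}
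$$
In particular, $I_s(A;B)$ is continuous in $s$.

Fix $v\in A$ and suppose $e\cap B=\emptyset$. Given the path of $y_A$, the term $u_{v,e}$ is a bounded function of $y_{e\setminus A}$. Pinsker's inequality for the conditional laws of $y_{e\setminus A}$, followed by the chain rule, gives
$$
\big\|\mathbb E[u_{v,e}\mid\mathcal F_s^{A\cup B}]-\mathbb E[u_{v,e}\mid\mathcal F_s^A]\big\|_2\le\alpha_{v,e}\,\omega_e(s),
$$
where $\omega_e(s)^2=2(I_s(A\cup e;B)-I_s(A;B))$. If $e$ meets $B$, the same bound holds with $\omega_e=1$, because the difference is an orthogonal projection of $u_{v,e}$. Thus
$$
\|\delta_v(s)\|_2\le\sum_e\alpha_{v,e}\,\omega_e(s),\tag{A.2}
$$
and the right side is continuous in $s$. The same argument applies to $v\in B$.

For $\varepsilon>0$ define
$$
\Psi_s(A,B)=(1+\varepsilon)e^{(6\kappa^2+\varepsilon)s}\sum_{a\in A,\,b\in B}\Gamma_{ab}.
$$
Initially $I_0=0<\Psi_0^2$. Suppose $s_0$ is the first time at which $I_s(A;B)=\Psi_s(A,B)^2$ for some disjoint nonempty pair. For this pair write $\Psi=\Psi_{s_0}(A,B)$ and $\psi_e=\Psi_{s_0}(e,B)$.

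If $e$ misses $B$, then $I_{s_0}(A\cup e;B)\le(\Psi+\psi_e)^2$. If $e$ meets $B$, then $\psi_e\ge1$. In both cases,
$$
\omega_e(s_0)\le2\sqrt{\Psi\psi_e}+\sqrt2\,\psi_e.
$$
The hypotheses give $\sum_e\alpha_{v,e}\le\kappa$ and $\sum_e\alpha_{v,e}\psi_e\le\kappa\psi_{\{v\}}$. By Cauchy–Schwarz and $\sum_{v\in A}\psi_{\{v\}}=\Psi$,
$$
\sum_{v\in A}\Big(\sum_e\alpha_{v,e}\omega_e(s_0)\Big)^2\le\sum_{v\in A}\big(8\kappa^2\Psi\psi_{\{v\}}+4\kappa^2\psi_{\{v\}}^2\big)\le12\kappa^2\Psi^2.
$$
The sum over $B$ obeys the same bound. By (A.1), (A.2) and continuity, as $\tau\downarrow0$,
$$
I_{s_0}(A;B)-I_{s_0-\tau}(A;B)\le12\kappa^2\Psi^2\tau+o(\tau).
$$
Over the same interval, $\Psi_s(A,B)^2$ increases by $(12\kappa^2+2\varepsilon)\Psi^2\tau+o(\tau)$. So $I_s>\Psi_s^2$ just before $s_0$, a contradiction. Let $\varepsilon\downarrow0$. ∎

### A.2 Local energy

*Proof of Lemma 3.2.* Fix $k\in J$ and $L\ge n$. Set
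$$
\chi_j=(1+\mathbf d(j,k)/L)^{-2},\qquad \mathcal E=\sum_j\chi_j(1+|x_j|^2).
$$
Then $\sum_j\chi_j\le3L$, and $\chi_j\ge1/4$ on $J$. For $\mathbf d(i,l)\le r$ we have $\chi_l\le C\chi_i$ and $|\chi_i-\chi_l|\le C\chi_l^{3/2}/L$. By (2.2),
$$
\sum_i\chi_i\langle x_i,b_i^l\rangle\le K\chi_l(1+|x_{\Lambda_l}|^2)+\frac CL\big[\chi_l(1+|x_{\Lambda_l}|^2)\big]^{3/2}.
$$
Summing over $l$ shows that the Itô drift of $\mathcal E$ is at most $C\mathcal E+C\mathcal E^{3/2}/L$. So while $\mathcal E\le L^2$, both its drift and the rate of its quadratic variation are at most $C_1\mathcal E$.

Put $\theta(s)=K^{-1}e^{-2C_1s}$, and suppose $u/4\le L^2$. Then $\exp(\theta\mathcal E)$, stopped when $\mathcal E\ge u/4$, is a supermartingale. By (A1) and Jensen's inequality, its initial mean is at most $(eK)^{3L}$. Therefore
$$
\mathbb P\Big(\sup_{s\le t}\mathcal E\ge u/4\Big)\le(eK)^{3L}e^{-\theta(t)u/4}.
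$$
Choose $L=c_0u$ with $3c_0\log(eK)=\theta(t)/8$. For $u\ge Cn$, both $L\ge n$ and $L^2\ge u/4$ hold. This proves the first bound.

For the second, let $v_j=(1+|x_j|^2)^{1/2}$, and let $\tau_j$ be the first time at which $|x_j|\ge R$. The drift of $v_j$ is at most $C(1+\sum_{\mathbf d(i,j)\le r}|x_i|^2)$. If $J^+$ is the $r$-neighborhood of $J$, then
$$
R\cdot\#\{j\in J:\|x_j\|_*>R\}\le\sum_{j\in J}v_j(t\wedge\tau_j)\le C\Big(n+\sup_{s\le t}|x_{J^+}(s)|^2\Big)+M_t.
$$
Here $M$ is a continuous martingale with $M_0=0$ and $\langle M\rangle_t\le K^2tn$. Apply the first bound to $J^+$, and use $\mathbb P(M_t\ge u/2)\le\exp(-u^2/(8K^2tn))$. ∎

### A.3 Inclusion–exclusion over cuts

*Proof of Theorem 3.3.* We may assume that $d$ is large and that $B$ is the nonempty set of all sites at distance at least $d$ from $A$. Two gaps of $d-1$ sites then separate $A$ from $B$.

Let $n=\lfloor d/r\rfloor-1$. In each gap, counting from $A$, mark the bonds that follow the sites numbered $r,2r,\dots,nr$. Call these bonds *cuts*, and let $\mathcal C$ be the set of all $2n$ cuts. At least $r$ sites lie between any two cuts. We say that $b^k$ *meets* a cut if the cut joins two sites of $\{k-r,\dots,k+r\}$.

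Fix $\eta\in(0,1/4)$ and put $R=n^\eta$. For $\sigma\subset\mathcal C$, let $P_\sigma$ be the law obtained by multiplying each $b^k$ that meets a cut outside $\sigma$ by
$$
\mathbf 1\Big\{\max_{j\in\Lambda_k}|x_j|\le R\Big\}.
$$
All these systems satisfy (A2) with the same constants, and $P_{\mathcal C}=P$.

Fix a Borel function $\psi$ with $|\psi|\le1$. With $x,x'$ independent of law $P_\sigma$, define
$$
D(\sigma)=\mathbb E[\psi(x_A,x_B)-\psi(x_A,x'_B)],\qquad \widehat D(S)=\sum_{\sigma\subset S}(-1)^{|S\setminus\sigma|}D(\sigma).
$$
We must bound $D(\mathcal C)$, which equals $\sum_{S\subset\mathcal C}\widehat D(S)$ by Möbius inversion.

*Small sets.* Let $|\sigma|\le\eta n$. The cuts outside $\sigma$ divide the ring into arcs of at least $r$ sites. Regard these arcs as the blocks of (3.1), in the coordinates $\Sigma^{-1}x_i$. They form a cycle, in which the blocks containing $A$ and $B$ are at distance at least $(1-\eta)n$.

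An untruncated $b^k$ involves a single block, so it belongs to the on-site drift. At most $4r$ truncated fields act on a given block. They depend only on that block and its two neighbors, and their total contribution is bounded by $\alpha=CR^2$.

Apply Theorem 3.1 with $z=\sqrt n/R^2\ge1$, $\Gamma=z^{-\mathrm{dist}}$ and $\kappa=2\alpha z=C\sqrt n$. Pinsker's inequality gives
$$
|D(\sigma)|\le e^{Cn}n^{-(1/2-2\eta)(1-\eta)n}.\tag{A.3}
$$
After enlarging $C$, the same bound holds for $|\widehat D(S)|$ whenever $|S|\le\eta n$.

*Large sets.* Call a cut $(l,l+1)$ *calm* for a path $x$ if $\|x_j\|_*\le R$ for $l-2r<j\le l+2r$. Along such a path, truncation has no effect on any field that meets the cut. So the drift along this path does not depend on whether the cut belongs to $\sigma$.

Let $Z_\sigma$ be the density (2.5) of $P_\sigma$. Stochastic integrals agree almost surely on the event that their integrands agree. Hence, for Wiener-almost every $x$, the value $Z_\sigma(x)$ is unchanged when a cut that is calm for $x$ is added to or removed from $\sigma$. It follows that
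$$
\sum_{\sigma\subset S}(-1)^{|S\setminus\sigma|}Z_\sigma(x)Z_\sigma(x')=0
$$
whenever some cut of $S$ is calm for both paths. Therefore
$$
|\widehat D(S)|\le2\sum_{\sigma\subset S}(P_\sigma\otimes P_\sigma)(\text{no cut of $S$ is calm for both paths}).
$$

Suppose $|S|>\eta n$. On the last event, one of the two paths has at least $\eta n/2$ cuts that are not calm. Each site is relevant to at most four cuts, and the relevant sites lie in two arcs of length at most $Cn$. One of these arcs thus contains at least $\eta n/16$ sites at which that path exceeds $R$. Lemma 3.2 with $u=\eta nR/16$ yields, for large $n$,
$$
|\widehat D(S)|\le\exp(Cn-c\eta n^{1+\eta}).\tag{A.4}
$$

There are $4^n$ sets $S$, and $d/r-2\le n\le d/r$. Choose $\eta$ so that $(1/2-2\eta)(1-\eta)>r\gamma$. Summing (A.3) and (A.4) proves the theorem. ∎

*Proof of Theorem 2.1 for $h\equiv0$.* By Lemma 3.2, all moments of $g(x_i)$ and $g'(x_j)$ are bounded. This settles $i=j$. Otherwise, clipping both variables to $[-M,M]$ changes their covariance by at most $C_kM^{-k}$, for every $k$. Take $\gamma<\gamma'<1/(2r)$ and $\theta=\rho_{\gamma'}(\mathbf d(i,j))$. Theorem 3.3 bounds the covariance by $CM^2\theta+C_kM^{-k}$. Choose $M=\theta^{-\eta}$ and $k\ge1/\eta$, where $\eta>0$ satisfies $(1-2\eta)\gamma'\ge\gamma$. ∎

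### A.4 The reference law

*Proof of Lemma 3.4.* Let $\mathcal T(m)$ be the right side of the required identity, and write $|m|_\infty=\max_i|m_i|$. Put $E(s)=1+N^{-1}\mathbb E_{Q^m}|x(s)|^2$. Itô's formula and (A1)–(A3) give
$$
E(s)\le C_0+\int_0^s(C_1E+|m|_\infty^2)\,ds',\qquad |\mathcal T(m)(s)|_\infty^2\le2K^2E(s).
$$
By Gronwall's inequality, $\mathcal T$ preserves the set of Borel functions satisfying $|m(s)|_\infty^2\le2K^2C_0e^{(C_1+2K^2)s}$. On this set, (2.4) and Girsanov's formula give
$$
|\mathcal T(m)(s)-\mathcal T(m')(s)|_\infty^2\le CN\int_0^s|m-m'|_\infty^2\,ds'.
$$
For each $N$, Picard iteration therefore converges uniformly to a fixed point in this set. ∎

For the rest of Appendix A, expectations and norms refer to $Q$ unless marked otherwise, and $\ell=\lceil N^{1/8}\rceil$.

**Lemma A.1.** *Let $X_j$ be centered $\mathbb R^q$-valued functions of the paths $x_j$, with $|X_j|\le C(1+\|x_j\|_*)$. For any set $J$ of sites, $S=N^{-1/2}\sum_{j\in J}X_j$ satisfies*
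$$
Q(|S|>u)\le Ce^{-cu^2}\quad(0\le u\le N^{1/16}),\qquad \|S\|_k\le C_k\quad(k\ge1).
$$

*Proof.* We use Bernstein's blocking method, and may assume that $q=1$ for the values of $X_j$ and that $N$ is large. Divide the ring into an even number of arcs, each with between $\ell$ and $2\ell$ sites. Let $B_a$ be the sum of the $X_j$, $j\in J$, over arc $a$. The case $h\equiv0$ of Theorem 2.1 gives $\operatorname{var}B_a\le C\ell$. Lemma 3.2 gives $Q(|B_a|>N^{1/4})\le Ce^{-cN^{1/4}}$.

By repeated use of Theorem 3.3, the joint law of the odd numbered $B_a$ is within $CN\rho_\gamma(\ell)\le Ce^{-\ell}$ of the product of its marginals. The same holds for the even numbered ones.

Truncate each $B_a$ at $N^{1/4}$. This changes some $B_a$ with probability at most $Ce^{-\ell}$, and it changes the sum of the means by at most $C$. Bernstein's inequality for each of the two families gives
$$
Q(|S|>u)\le C\exp\Big(-\frac{cu^2}{1+uN^{-1/4}}\Big)+Ce^{-\ell}.
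$$
This is the tail bound. The moment bounds follow from it, using Cauchy–Schwarz and $\|S\|_{2k}\le C_k\sqrt N$ on the event $|S|>N^{1/16}$. ∎

### A.5 Integrability of the density

*Proof of Lemma 3.5.* Put $\tilde\xi_i=\xi_i\mathbf 1\{\sqrt N|\xi_i|\le N^{1/16}\}$ and $Y=\sum_i|\tilde\xi_i|^2$. Since $Y$ is the average of the variables $N|\tilde\xi_i|^2$, Lemma A.1 and Jensen's inequality give $\mathbb Ee^{c_1Y(s)}\le C$ for some $c_1>0$.

Let $\tilde Z_s$ be the stochastic exponential of $\sum_i\int\tilde\xi_i\cdot dw_i$. All its moments are finite, because $Y$ is bounded. Following the device of Gross [6], we use an exponent that varies in time. Let
$$
\lambda'=-\frac{\lambda^2(\lambda-1)}{2c_1},\qquad \lambda(0)=2.
$$
Then $\lambda_*:=\lambda(t)>1$. Itô's formula gives
$$
\frac d{ds}\mathbb E\tilde Z_s^{\lambda}=\frac{\lambda(\lambda-1)}2\mathbb E[\tilde Z_s^\lambda Y]+\lambda'\,\mathbb E[\tilde Z_s^\lambda\log\tilde Z_s].
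$$
The inequality $ab\le a\log a+e^b$ shows that $c_1\mathbb E[\tilde Z_s^\lambda Y]\le\lambda\mathbb E[\tilde Z_s^\lambda\log\tilde Z_s]+C$. The logarithmic terms cancel, so the derivative is at most $C$. Thus $\tilde Z:=\tilde Z_t$ satisfies $\|\tilde Z\|_{\lambda_*}\le C$.

Let $\tilde P=\tilde ZQ$. By Girsanov's formula, Hölder's inequality and Lemma A.1,
$$
H(\tilde P|P)=\frac12\mathbb E\Big[\tilde Z\int_0^t\sum_i|\xi_i-\tilde\xi_i|^2ds\Big]\le Ce^{-cN^{1/8}}.
$$
Pinsker's inequality then gives $\|Z-\tilde Z\|_1\le Ce^{-cN^{1/8}}$. The first claim follows from
$$
\varphi(F)\le\min(Z,N^\nu)\le\tilde Z+\min(|Z-\tilde Z|,N^\nu).
$$
For the second, note that $Z-\varphi(F)=Z^2/(N^\nu+Z)$. On $[0,\infty)$, the function $z^2/(N^\nu+z)$ is $1$-Lipschitz and at most $z^{\lambda_*}N^{-\nu(\lambda_*-1)}$. Replacing $Z$ by $\tilde Z$ completes the proof. ∎

### A.6 Completing the argument

*Proof of Theorem 2.1.* The full drift $B$ of (2.1) satisfies $\langle x,B\rangle\le C(N+|x|^2)$. The standard moment estimate for $1+|x|^2/N$ therefore gives
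$$
\mathbb E_P\sup_{s\le t}|x(s)|^{2k}\le C_kN^k.\tag{A.5}
$$
This proves (2.3) for bounded $N$, so let $N$ be large.

Put $d=\mathbf d(i,j)$, $X=g(x_i)-\mathbb Eg(x_i)$ and $X'=g'(x_j)-\mathbb Eg'(x_j)$. The covariance under $P$ is
$$
\mathbb E[XX'Z]-\mathbb E[XZ]\,\mathbb E[X'Z].\tag{A.6}
$$
Since $0\le Z-\varphi(F)\le Z$, Cauchy–Schwarz, (A.5) and Lemma 3.5 show that replacing $Z$ by $\varphi(F)$ changes each expectation by at most $CN^{p-\nu(\lambda_*-1)/2}$. Fix $\nu$ so that this is at most $C/N$.

**Step 1: expansion.** By (3.2), $F=N^{-1}\sum_{k,l}U_{kl}$, where
$$
U_{kl}=\int_0^t\zeta_{kl}\cdot dw_k-\frac1{2N}\sum_a\int_0^t\zeta_{ak}\cdot\zeta_{al}\,ds.
$$
The equation defining $Q$ expresses $w_k$ through the paths within distance $r$ of $k$. Hence $U_{kl}$ is almost surely a function of the paths within distance $r$ of $\{k,l\}$.

Let $\mathcal I$ be the set of sites within distance $4\ell$ of $\{i,j\}$, and let $\mathcal O$ be its complement. Then $|\mathcal I|\le CN^{1/8}$. Write $F=F_0+\Delta$, with
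$$
F_0=\frac1N\sum_{k,l\in\mathcal O}U_{kl},\qquad
\Delta=\frac1{\sqrt N}\sum_{k\in\mathcal I}V_k+\frac1N\sum_{k,l\in\mathcal I}U_{kl},\qquad
V_k=\frac1{\sqrt N}\sum_{l\in\mathcal O}(U_{kl}+U_{lk}).
$$
In terms of $S_a=N^{-1/2}\sum_{l\in\mathcal O}\zeta_{al}$,
$$
V_k=\int_0^t S_k\cdot dw_k+\frac1{\sqrt N}\sum_{l\in\mathcal O}\int_0^t\zeta_{lk}\cdot dw_l-\frac1N\sum_a\int_0^t\zeta_{ak}\cdot S_a\,ds.
$$
By Lemma A.1 and the Burkholder–Davis–Gundy inequality, all moments of $V_k$ and $U_{kl}$ are bounded. The two parts of $\Delta$ are therefore $O(N^{-3/8})$ and $O(N^{-3/4})$ in every finite Lebesgue norm.

The function $\varphi$ is a multiple of a logistic function, so $|\varphi'|,|\varphi''|,|\varphi'''|\le\varphi$. For $z$ between $F_0$ and $F$ it follows that
$$
\varphi(z)\le e\,\varphi(F)+N^\nu\mathbf 1\{|\Delta|>1\}.
$$
The right side is bounded in $L^{\lambda_*}$, because $Q(|\Delta|>1)$ decays faster than any power of $N$. In particular, for $n=0,1,2$, the variables $\Phi_n=\varphi^{(n)}(F_0)$ satisfy $\|\Phi_n\|_{\lambda_*}\le C$ and $|\Phi_n|\le N^\nu$. Taylor's formula gives
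$$
\varphi(F)=\Phi_0+\frac1{\sqrt N}\sum_{k\in\mathcal I}\Phi_1V_k+\frac1N\sum_{k,l\in\mathcal I}\Big(\Phi_1U_{kl}+\frac12\Phi_2V_kV_l\Big)+\mathcal R.\tag{A.7}
$$
By Hölder's inequality, the product of $\mathcal R$ with $X$, $X'$ or $XX'$ has expectation $O(N^{-9/8})$.

**Step 2: decoupling one site.** Let $v\in\{i,j\}$, and let $J$ be a set of at most three sites. Let $Y$ be a centered function of $x_v$. Let $W$ be a function of the paths within distance $r$ of $J\cup\mathcal O$. If all moments of $Y$ and $W$ are bounded, we claim that for every $0<\gamma<1/(2r)$,
$$
|\mathbb E[YW\Phi_n]|\le C\big(\rho_\gamma(b)+N^{-2}\big),\qquad b=\mathbf d(v,J).\tag{A.8}
$$
For empty $J$, we set $b=\infty$ and $\rho_\gamma(b)=0$.

Hölder's inequality settles $b\le r$, so let $b>r$. One of the four shells $\{a\ell<\mathbf d(\cdot,v)\le(a+1)\ell\}$, $a=0,1,2,3$, misses $J$. For that $a$, put
$$
A=\{\mathbf d(\cdot,v)\le a\ell+r\},\qquad B=\{\mathbf d(\cdot,v)>(a+1)\ell-r\},\qquad A'=\{k\in A:\mathbf d(k,v)\ge b-r\}.
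$$
Then $\Phi_n$ depends only on $x_B$, and $W$ depends only on $(x_{A'},x_B)$.

Clip $Y$ and $W$ to $[-M,M]$, and center $Y$ again. By Hölder's inequality, this changes the expectation by at most $C_kM^{-k}$, for every $k$. Choose $\gamma<\gamma'<\gamma''<1/(2r)$ and apply Theorem 3.3 twice.

- Replacing $Q^{A\cup B}$ by $Q^A\otimes Q^B$ costs at most $CM^2N^\nu\rho_{\gamma''}(\ell-2r)$.
- For each fixed $x_B$, replace $Q^{\{v\}\cup A'}$ by $Q^{\{v\}}\otimes Q^{A'}$. After integration over $x_B$, this costs at most $CM^2\rho_{\gamma''}(b-r)\,\mathbb E|\Phi_n|$.

The remaining expectation vanishes, since $Y$ is centered. With $\theta=\rho_{\gamma'}(b)+N^{-3}$, the total error is at most $CM^2\theta+C_kM^{-k}$. Taking $M=\theta^{-\eta}$, with $\eta$ small and $k\ge1/\eta$, proves (A.8).

**Step 3: summation.** Multiply (A.7) by $X$ and apply (A.8) at $v=i$. This gives
$$
|\mathbb E[X\varphi(F)]|\le\frac C{\sqrt N}\sum_{k\in\mathcal I}\rho_\gamma(\mathbf d(i,k))+\frac{C|\mathcal I|^2}N\le\frac C{\sqrt N}.
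$$
The same holds for $X'$. So the product in (A.6) is $O(1/N)$.

Now multiply (A.7) by $XX'$. Each main term has an index set $J_0=\emptyset$, $\{k\}$ or $\{k,l\}$. We can apply (A.8) at $v=i$ with $J=J_0\cup\{j\}$, or at $v=j$ with $J=J_0\cup\{i\}$. The better choice gives
$$
b=\min\big\{d,\ \max(\mathbf d(i,J_0),\mathbf d(j,J_0))\big\}.
$$

- For $J_0=\emptyset$, we have $b=d$.
- For $J_0=\{k\}$, we have $b\ge d/2$, and $b=d$ for all but at most $2d$ sites $k$.
- For $J_0=\{k,l\}$, a given value $b<d/2$ occurs for at most $2(2b+1)^2$ pairs. Indeed, one index must be within $b$ of $i$, and the other within $b$ of $j$.

Therefore
$$
\begin{aligned}
|\mathbb E[XX'\varphi(F)]|
&\le C\Big(\rho_\gamma(d)+\frac{|\mathcal I|\rho_\gamma(d)+d\,\rho_\gamma(d/2)}{\sqrt N}+\frac{1+|\mathcal I|^2\rho_\gamma(d/2)}N\Big)\\
&\le C\Big(\rho_\gamma(d)+\frac1N+\frac{(1+d)\rho_\gamma(d/2)}{\sqrt N}\Big).
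\end{aligned}
$$
Finally, $\rho_\gamma(d/2)^2\le2^{\gamma d}\rho_\gamma(d)$. For every $0<\gamma_1<\gamma$, the last term thus satisfies
$$
\frac{(1+d)\rho_\gamma(d/2)}{\sqrt N}\le\frac1N+(1+d)^2\rho_\gamma(d/2)^2\le\frac1N+C\rho_{\gamma_1}(d).
$$
Since $\gamma<1/(2r)$ was arbitrary, (A.6) gives (2.3). ∎

## Appendix B The lower bound

*Proof of Theorem 2.2.* Take $\Sigma=1$, standard Gaussian initial data, $\omega^2=4n\log n/t$ and $g(x)=\cos\omega x$. For $k=0,\dots,n$, set
$$
f_{rk}(x)=\frac12\sum_{0\le l\le n,\ |l-k|=1}\sin\omega(x_{rl}-x_{rk}),
$$
and let all other drifts vanish. Since $|f_i|\le1$, the assumptions hold with $K=4$, $a_i=0$ and $T_i=\{i\}$.

Put $\varepsilon=1/\omega$. The angles $\theta_k(s)=\omega x_{rk}(s/\omega^2)$, taken modulo $2\pi$, have generator $\mathcal L/2$, where
$$
\mathcal L=\sum_k\partial_k^2-\nabla U\cdot\nabla,\qquad U=-\varepsilon\sum_{k<n}\cos(\theta_{k+1}-\theta_k).
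$$
Their reversible law is $\mu\propto e^{-U}$. Under $\mu$, the angle $\theta_0$ and the $n$ increments are independent. The angle $\theta_0$ is uniform, and each increment has density proportional to $e^{\varepsilon\cos\theta}$. Thus, for $\varepsilon\le1/16$,
$$
\operatorname{cov}_\mu(\cos\theta_0,\cos\theta_n)=\frac12\left(\frac{\int\cos\theta\,e^{\varepsilon\cos\theta}d\theta}{\int e^{\varepsilon\cos\theta}d\theta}\right)^n\ge\frac12\Big(\frac\varepsilon4\Big)^n=\frac12\Big(\frac t{64\,n\log n}\Big)^{n/2}.\tag{B.1}
$$

We bound the spectral gap one coordinate at a time, in the manner of Helffer [7]. Since $\|\nabla^2U\|\le4\varepsilon$, Bochner's identity gives, for smooth $\psi$,
$$
\int(\mathcal L\psi)^2d\mu\ge\sum_k\int(\partial_k^2\psi)^2d\mu-4\varepsilon\int|\nabla\psi|^2d\mu.
$$
The function $\partial_k\psi$ has zero Lebesgue mean in $\theta_k$. The density of $\mu$ varies in $\theta_k$ by a factor of at most $e^{4\varepsilon}$. Wirtinger's inequality therefore yields
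$$
\int(\mathcal L\psi)^2d\mu\ge(e^{-4\varepsilon}-4\varepsilon)\int|\nabla\psi|^2d\mu\ge\frac12\int|\nabla\psi|^2d\mu.
$$
Applying this to eigenfunctions shows that $\mathcal L/2$ has spectral gap at least $1/4$.

Each initial angle is a wrapped Gaussian, with density at most $3$ relative to the uniform law. The initial density relative to $\mu$ is therefore at most $C^n$. At time $\omega^2t=4n\log n$, the covariance of $\cos\theta_0$ and $\cos\theta_n$ differs from its equilibrium value by at most $C^nn^{-n}$. For large $n$, this is less than half of the lower bound in (B.1), which proves the stated inequality.

If $\gamma>1/(2r)$, then $\rho_\gamma(rn)$ is of smaller order than $(c/(n\log n))^{n/2}$. Since $N$ can be arbitrarily large, (2.3) cannot hold for such $\gamma$. ∎
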